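# The Optimal Power-Delay Tradeoff of Symmetric Multi-User Mobile-Edge Computing: How Fading Limits Resource Pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mao, Zhang, Song and Letaief obtained an $[O(1/V),O(V)]$ power-delay tradeoff for a mobile-edge computing (MEC) system whose devices share a frequency band and a multi-core server. We determine, up to constant factors, the best tradeoff that any causal policy can achieve in the symmetric version of their model. There are $N$ identical devices, and the bandwidth and the number of cores are proportional to $N$. Arrivals are independent, bounded and can be arbitrarily small. The independent channel gains have unit mean and standard deviation $s$, and are constant or log-concave. If the minimum-power operating point uses offloading and saturates no resource, the least average delay at excess power $\varepsilon$ per device is

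$$\Theta\Big(\log\frac1\varepsilon+\frac1{N\sqrt\varepsilon}+\sqrt{\frac s\varepsilon}\Big),$$

uniformly in $N$, $\varepsilon$ and the fading law. An online algorithm that knows the statistics attains this order. If the bandwidth allocation must ignore the queues, the optimal delay becomes $\Theta(1/\sqrt\varepsilon)$. For small $\varepsilon$, joint management therefore reduces delay by a factor $\Theta(\min\{N,s^{-1/2}\})$, which is only a constant under Rayleigh fading. In the same setting, the algorithm of Mao et al. and its delay-improved version need delay $\Omega(N)$ even at a fixed small $\varepsilon$.

## I. Introduction

In multi-user MEC, a task is either executed on its own device or sent over a shared band to a shared server. Power is convex in the service rate, so buffering saves power. Sharing should save more, because a busy device can borrow resources from a quiet one. Under fading, however, a power-efficient scheduler gives the band to the devices with good channels, and these need not be the busy ones. This paper measures how much of the benefit of sharing survives.

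### A. Related Works

Mao et al. [1] jointly controlled local CPU speeds, transmit powers, bandwidth and server speeds by Lyapunov optimization. This extended their model with an unlimited server [2]. For a fixed system they guarantee delay $O(1/\varepsilon)$ at excess power $\varepsilon$. They support the value of joint management and the scalability of their algorithm by simulation, and give no converse.

For one fading link, Berry and Gallager [3] proved the lower bound $\Omega(\varepsilon^{-1/2})$. Neely [4] extended it to multi-user downlinks and achieved $O(\varepsilon^{-1/2}\log(1/\varepsilon))$. He also obtained logarithmic delay when the minimum power is locally linear in the rates. Related regimes appear in [5], and [6] reduces the delay of Lyapunov algorithms through virtual backlogs. These results let $\varepsilon\to0$ in a fixed system, and do not give matching dependence on the number of users or the depth of fading.

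Dependence on the number of users is studied in [7] without a power objective, and in [8] for one opportunistic scheme with infinitely many users. Heavy-traffic theory shows that queues can behave as a single queue under a resource pooling condition [9]. We know of no earlier power-delay bound that is tight jointly in $N$, $s$ and $\varepsilon$.

Our algorithm borrows three ideas. Virtual backlogs are used in [1], [6], and logarithmic safety stocks in [10]. A drift inversely proportional to the distance from a boundary comes from state-constrained control [11]. That a graded control can remove the logarithmic loss of a two-level control is also known from queue pricing [12].

### B. Contributions

All results concern the symmetric system of Section II under Assumptions 1–3.

- We determine the optimal delay within constants that do not depend on $N$, $\varepsilon$ or the fading law (Theorem 1). The main steps are two estimates on the shared band. Moving rates of order $u$ among the devices can be done with extra power $O(su^2)$ per device (Lemma 2), and a matching bound limits every policy (Lemma 5).
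- We determine the order of the gain from making the bandwidth allocation queue-aware (Theorem 2 and Corollary 1). Under Nakagami-$m$ fading and for small $\varepsilon$, it is $\min\{N,m^{1/4}\}$.
- We show that both algorithms of [1] need delay at least linear in $N$ at a fixed small excess power, where the optimal delay is bounded (Theorem 3).

### C. Organization

Sections II and III give the model and the problem. Section IV develops the algorithm, Section V proves the main results, and Section VI concludes. The longer proofs are in the Appendix.

## II. System Model

We take the model of [1] with $N$ identical, equally weighted devices, identical server cores and a positive server weight. The bandwidth and the number of cores are proportional to $N$. Units are chosen so that a device with $1/N$ of the band, gain $\Gamma$ and power $p$ sends $\log(1+\Gamma p)$ per slot. The weights are absorbed into the CPU coefficients. Logarithms are natural, and a bar denotes an average over devices, as in $\bar r=\frac1N\sum_ir_i$.

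### A. Task Arrival and Queueing Models

In slot $t$, device $i$ receives $A_i(t)$ units of work, executes $f_i(t)$ and offloads $r_i(t)$. Its backlog is $Q_i(t)$. The server holds a total backlog $NT(t)$ and executes $Ng(t)$. The buffers start empty and evolve as

$$Q_i(t+1)=Q_i(t)-f_i(t)-r_i(t)+A_i(t),\qquad T(t+1)=T(t)-g(t)+\bar r(t),\tag{1}$$

with $f_i+r_i\le Q_i$ and $g\le T$. In [1], the offered service may exceed the backlog. Trimming such an offer leaves the queues unchanged and does not increase power, so our lower bounds cover those policies too.

**Assumption 1.** The $A_i(t)$ are i.i.d. over devices and slots. Their law is bounded, has mean $\lambda>0$, and has $0$ in its support.

The uniform arrivals simulated in [1] are an example.

### B. Local and Server Execution Models

Local execution satisfies $0\le f_i\le f_{\max}$ and costs power $\kappa_1f_i^3$. By convexity, the server cores should run at equal speeds. Server execution then satisfies $0\le g\le g_{\max}$ and costs $N\kappa_2g^3$. Both $\kappa_1$ and $\kappa_2$ are positive.

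### C. Offloading Model

Device $i$ gets a fraction $a_i/N$ of the band and transmits with power $p_i$, subject to

$$0\le r_i\le a_i\log\Big(1+\frac{\Gamma_ip_i}{a_i}\Big),\qquad 0\le p_i\le P,\qquad a_i\ge0,\qquad \sum_ia_i=N.\tag{2}$$

The rate is zero if $a_i=0$. The equality in (2) loses nothing, since spare bandwidth can be divided equally.

**Assumption 2.** The gains $\Gamma_i(t)$ are i.i.d. over devices and slots, and independent of the arrivals. They have mean $1$ and standard deviation $s\le1$. If $s>0$, they have a log-concave density $\rho$.

This includes Rayleigh fading ($s=1$) and Nakagami-$m$ fading with $m\ge1$ ($s=m^{-1/2}$). Let $F$ be the distribution function of a gain. We use two standard facts on log-concave densities, from [13] and [14] respectively. With absolute constants $c,C>0$,

$$\rho(b)\le\frac Cs e^{-c|b-1|/s},\qquad \rho(b)\ge\frac cs\min\{F(b),1-F(b)\}.\tag{3}$$

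In particular, $b^3\rho(b)\le C/s$, and the gains have a uniformly bounded exponential moment.

## III. Problem Formulation

### A. Performance Metrics

Write $\langle Y\rangle=\limsup_n\frac1n\sum_{t<n}\mathbb EY(t)$. The power per device and the average delay are

$$\Psi(t)=\kappa_1\overline{f^3}+\bar p+\kappa_2g^3,\qquad D=\langle\bar Q+T\rangle/\lambda .$$

Since $Q_i(t+1)\ge A_i(t)$, we have $D\ge1$. A nonnegative sequence with bounded increments and bounded Cesàro means is $o(t)$. Finite delay therefore implies mean rate stability, that is, expected backlogs of size $o(t)$.

### B. The Minimum-Power Operating Point

For a price $z>0$, the *channel-only rule* chooses $p^\circ\in[0,P]^N$ to maximize

$$zN\log\Big(1+\frac1N\sum_i\Gamma_ip_i\Big)-\sum_ip_i.\tag{4}$$

Put

$$q_i^\circ=\Gamma_ip_i^\circ,\qquad S=\overline{q^\circ},\qquad \ell=\log(1+S),\qquad \gamma=(1+S)/z .$$

Optimality means that $p_i^\circ=P$ when $\Gamma_i>\gamma$ and $p_i^\circ=0$ when $\Gamma_i<\gamma$. We rank the devices by decreasing gain, break ties uniformly at random, and fill power in rank order. The rule sets $a_i^\circ=q_i^\circ/S$ (or $a_i^\circ=1$ if $S=0$) and $r_i^\circ=a_i^\circ\ell$. Every active device then has signal-to-noise ratio $S$.

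The value $S$ is unique, continuous and nondecreasing in $z$. Let $R(z)=\mathbb E\ell$, with $R(z)=0$ for $z\le0$. Only gains of at least $1/z$ are used, so for $z>0$,

$$R(z)\le P\,\mathbb E[\Gamma\mathbf 1\{\Gamma\ge1/z\}]\le2Pz.\tag{5}$$

There is a unique $r^*\in[0,\lambda]$ with $r^*=R\big(3\kappa_1(\lambda-r^*)^2-3\kappa_2r^{*2}\big)$. From now on, fix

$$f^*=\lambda-r^*,\qquad z_1=3\kappa_1f^{*2},\qquad z_2=3\kappa_2r^{*2},\qquad z=z_1-z_2,$$

and let $\Psi^*=\kappa_1f^{*3}+\mathbb E\overline{p^\circ}+\kappa_2r^{*3}$.

**Assumption 3.** For a fixed $\delta>0$, we have $\delta\le r^*\le\min\{g_{\max},\log(1+P)\}-\delta$ and $f^*\le f_{\max}-\delta$.

Throughout, $c$, $C$ and all other constants depend only on the arrival law and on $\kappa_1,\kappa_2,f_{\max},g_{\max},P,\delta$. They never depend on $N$, $\varepsilon$ or the fading law. By (5) and Assumption 3, $c\le z\le C$ and $f^*\ge c$.

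**Remark 1.** If $3\kappa_1\lambda^2>1$ and $\lambda<\min\{f_{\max},g_{\max},\log(1+P)\}$, then Assumption 3 holds with a single $\delta$ for all $N$ and all fading laws. Only the lower bound on $r^*$ needs proof. Fix $z'\in(1,3\kappa_1\lambda^2)$. Using a common power $p$ in (4) gives $z'R(z')\ge(z'-1)p-z'p^2$, which is positive for a small fixed $p$. If $z\ge z'$, then $r^*\ge R(z')$. If $z<z'$, the formula for $z$ keeps $r^*$ away from zero.

The next lemma splits the power above $\Psi^*$ into three losses:

$$\sigma_1=\kappa_1\overline{(f-f^*)^2(f+2f^*)},\qquad \sigma_2=\kappa_2(g-r^*)^2(g+2r^*),\qquad \sigma_r=\bar p-\overline{p^\circ}-z(\bar r-\ell).$$

**Lemma 1.** For any $f_i,g\ge0$ and any radio decision satisfying (2), the three losses are nonnegative, and

$$\mathbb E\Psi-\Psi^*=\mathbb E[\sigma_1+\sigma_2+\sigma_r]+z_1\mathbb E[\bar f+\bar r-\lambda]+z_2\mathbb E[g-\bar r].\tag{6}$$

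Every mean rate stable policy has $\langle\Psi\rangle\ge\Psi^*$. If it also has $\langle\Psi\rangle\le\Psi^*+\varepsilon$, then

$$\big\langle\overline{(f-f^*)^2}\big\rangle\le C\varepsilon,\qquad \langle(g-r^*)^2\rangle\le C\varepsilon,\qquad \langle\sigma_r\rangle\le\varepsilon.\tag{7}$$

*Proof:* See Appendix A. ∎

### C. Average Delay Minimization

A policy may be randomized. It may use the statistics, and all arrivals and gains up to and including the current slot. Its *excess power* is $\langle\Psi\rangle-\Psi^*$. Proposition 1 will show that this can be made arbitrarily small, so $\Psi^*$ is the minimum average power per device.

Let $D^*(\varepsilon)$ be the infimum of $D$ over policies with excess power at most $\varepsilon$.

A policy is *separate* if the joint process of bandwidth allocations and gains is independent of the arrivals. Its transmit powers and CPU speeds may still use all the information. Let $D^{\rm sep}(\varepsilon)$ be the same infimum over separate policies.

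## IV. An Online Resource Pooling Algorithm

The algorithm uses the radio to absorb differences between devices. The CPUs absorb only the fluctuation of the average load. We first develop its two components.

### A. Redistributing the Offloading Rates

Two devices on opposite sides of the threshold $\gamma$ can exchange bandwidth cheaply if their gains are close. There are enough such pairs to produce any small zero-sum change of the mean rates.

**Lemma 2.** There are constants $s_0,N_0,u_0>0$ with the following property. Let $s\le s_0$ and $N\ge N_0$, and let $u\in[-u_0,u_0]^N$ satisfy $\bar u=0$. Then some randomized function of the current gains satisfies (2), sends at the full rates that (2) allows, and has

$$\mathbb Er_i=r^*+u_i,\qquad \bar r=\ell,\qquad \mathbb E\sigma_r\le Cs\,\overline{u^2}.$$

*Proof:* See Appendix B. ∎

### B. Regulating a Counter

For $\beta,\theta>0$ and $B\ge2/\theta$, define

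$$\psi(x)=\frac1{\max\{B-|x|,\,1/\theta\}},\qquad v(x)=\beta\,\mathrm{sgn}(x)\Big(\psi(x)-\frac1B\Big).\tag{8}$$

**Lemma 3.** Given $K,\theta_1>0$ and $v_0\in(0,1]$, there are $\beta$, $\theta\le\theta_1$ and $C$, depending only on these three numbers, such that $|v|\le v_0$ and the following holds for all $B\ge2/\theta$ and $n\ge1$. Let $X(0)=0$ and

$$X(t+1)=X(t)-v(X(t))/n+\xi(t).$$

Suppose that, conditionally on the past, $\mathbb E\xi=0$ and $\mathbb E[\xi^2e^{\theta_1|\xi|}]\le K/n$. Then

$$\langle v(X)^2\rangle\le C/B^2,\qquad \big\langle e^{\theta(|X|-B)/2}\big\rangle\le C.\tag{9}$$

*Proof:* See Appendix C. ∎

### C. The Algorithm

Choose a constant $v_0\le1$ with $2v_0\le u_0$ and $4v_0\le\min\{\delta,f^*\}$. The constants $K,\theta_1$ are fixed in Appendix D, and $v$ is given by Lemma 3. The algorithm has a *joint mode*, available when $s\le s_0$ and $N\ge N_0$, and a *separate mode*, which is always available.

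**Pooling Algorithm** (parameter $B\ge2/\theta$). Start the counters $X_1,\dots,X_N,Y,Z$ at zero. In each slot:

1. Set $\bar v=\frac1N\sum_jv(X_j)$ and $u_i=v(X_i)-\bar v$.
2. In joint mode, take the planned rates $\hat r_i$ from Lemma 2 and set $\hat f_i=f^*+v(Y)/N$. In separate mode, use the channel-only rule, so that $\hat r_i=r_i^\circ$, and set $\hat f_i=f^*+v(Y)/N+u_i$.
3. Set $U_i=\hat f_i+\hat r_i$ and $\hat g=r^*+v(Z)/N$.
4. Form the virtual backlogs $\tilde Q_i=4B+X_i-\bar X+Y$ and $\tilde T=2B+Z$, and the overflows $O_i=(Q_i-\tilde Q_i)^+$ and $O_0=(T-\tilde T)^+$.
5. Offer local service $\hat f_i+\min\{O_i,v_0\}$, radio service $\hat r_i$, and server speed $\hat g+\min\{O_0,v_0\}$. Serve as much of each offer as the buffers allow.
6. Add $A_i-U_i+v(Y)/N-\bar v$ to $X_i$. Add $\bar A-\bar U$ to $Y$, and add $\ell-\hat g$ to $Z$.

The choice of $v_0$ keeps every offer within the CPU limits.

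## V. Performance Analysis

We first bound the performance of the algorithm, and then prove two lemmas for the converse.

**Proposition 1.** The Pooling Algorithm has delay at most $CB$. In joint mode, its excess power is at most

$$C\,\frac{s+N^{-2}}{B^2}+Ce^{-cB}.$$

In separate mode, it is a separate policy with excess power at most $C/B^2$.

*Proof:* See Appendix D. ∎

The first converse lemma says that service which barely reacts to the arrivals needs a large buffer.

**Lemma 4.** Consider a policy with finite delay $D$, and let $\Delta>0$.

(a) If the processes $U_i^\circ(t)$ are jointly independent of the arrivals and $\big\langle\overline{|f+r-U^\circ|}\big\rangle\le\Delta$, then $D\ge c/\Delta$.

(b) If $\langle|\bar f+g-\lambda|\rangle\le\Delta$, then $D\ge c/(N\Delta)$.

*Proof:* Let $\Sigma$ be a sum of $k$ independent centered arrivals. Then $\mathbb E\Sigma^2\ge ck$ and $\mathbb E\Sigma^4\le Ck^2$, so Hölder's inequality gives $\mathbb E|\Sigma|\ge c\sqrt k$. For any constant $b$ we have $|b|\le\mathbb E|\Sigma+b|$, and hence $\mathbb E|\Sigma+b|\ge\frac12\mathbb E|\Sigma|\ge c_0\sqrt k$.

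For (a), sum (1) over $L$ slots and condition on $U^\circ$. This gives

$$c_0\sqrt L\le\mathbb EQ_i(t)+\mathbb EQ_i(t+L)+\sum_{k=t}^{t+L-1}\mathbb E|f_i(k)+r_i(k)-U_i^\circ(k)|.$$

Averaging over $i$ and $t$ yields $c_0\sqrt{L/n}\le2\lambda D+L\Delta$ with $n=1$. For (b), the backlog $\bar Q+T$ has input $\bar A$ and output $\bar f+g$, and the same argument gives this inequality with $n=N$.

Taking $L=\lceil c_0^2/(4n\Delta^2)\rceil$ gives $2\lambda D+\Delta\ge c_0^2/(4n\Delta)$. Since $D\ge1$, the claims follow for $\Delta\le1$, and they are trivial for $\Delta>1$. ∎

The second says that a radio which wastes little power must stay close to the channel-only rule.

**Lemma 5.** Let $0<\eta\le1$. Every radio decision satisfying (2) obeys

$$\overline{|r-a\ell|}\le\eta+C\sigma_r/\eta.\tag{10}$$

If $s>0$ and $N\ge2P/z$, then also

$$\mathbb E\,\overline{|r-r^\circ|}\le C\big(\eta/s+\mathbb E\sigma_r/\eta\big).\tag{11}$$

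*Proof:* See Appendix E. ∎

**Theorem 1.** Under Assumptions 1–3, for every $N\ge1$ and $0<\varepsilon\le\frac12$,

$$c\,\Phi\le D^*(\varepsilon)\le C\,\Phi,\qquad\text{where}\quad \Phi=\log\frac1\varepsilon+\frac1{N\sqrt\varepsilon}+\sqrt{\frac s\varepsilon}.$$

*Proof:* For the upper bound, apply Proposition 1 with $B$ a large constant multiple of $\Phi$. Use joint mode when it is available. Otherwise $s+N^{-2}\ge c$, and separate mode suffices.

For the lower bound, fix a policy with finite delay $D$ and excess power at most $\varepsilon$. We bound $D$ below by each term of $\Phi$.

*The first term.* Let $L=\lceil8\lambda D/f^*\rceil$. By Assumption 1, $\Pr(A_i\le f^*/4)\ge\pi$ for a constant $\pi\in(0,1)$. Consider the event

$$Q_i(t)\le2\lambda D\quad\text{and}\quad A_i(t),\dots,A_i(t+L-1)\le f^*/4 .$$

By causality, $Q_i(t)$ is independent of these arrivals. The event therefore has probability at least $\pi^L\big(1-\mathbb EQ_i(t)/(2\lambda D)\big)$.

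On this event, device $i$ executes at most $Lf^*/2$ during the $L$ slots. The average of $(f_i-f^*)^2$ over those slots is then at least $f^{*2}/4$. Averaging over $i$ and $t$ and using (7) gives $\varepsilon\ge c\pi^L\ge ce^{-CD}$. Together with $D\ge1$, this gives $D\ge c\log(1/\varepsilon)$.

*The second term.* By (7), $\langle|\bar f+g-\lambda|\rangle\le C\sqrt\varepsilon$. Lemma 4(b) gives $D\ge c/(N\sqrt\varepsilon)$.

*The third term.* We may assume $s>0$. We may also assume $N\ge2P/z$, since otherwise the second term dominates up to a constant. Take $U_i^\circ=f^*+r_i^\circ$, with ties broken independently of the arrivals. By (7), and by (11) with $\eta=\sqrt{s\varepsilon}$,

$$\big\langle\overline{|f+r-U^\circ|}\big\rangle\le C\sqrt{\varepsilon/s}.$$

Lemma 4(a) gives $D\ge c\sqrt{s/\varepsilon}$. ∎

**Remark 2.** Each term has its own cause. The first is the stock of work that keeps a local CPU from idling. The second smooths the total load, and it shrinks as more devices are pooled. The third smooths each device's own load, because following that load would mean using inferior channels. The baseline $\Psi^*$ depends on $N$ and on the fading law, so it already includes the power saved by multi-user diversity.

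**Theorem 2.** Under Assumptions 1–3, for every $N\ge1$ and $0<\varepsilon\le\frac12$,

$$c/\sqrt\varepsilon\le D^{\rm sep}(\varepsilon)\le C/\sqrt\varepsilon .$$

*Proof:* The upper bound is Proposition 1 in separate mode. Under any separate policy, the processes $U_i^\circ=f^*+a_i\ell$ are independent of the arrivals. By (7), and by (10) with $\eta=\sqrt\varepsilon$, Lemma 4(a) applies with $\Delta=C\sqrt\varepsilon$. ∎

Dividing the bounds of the two theorems gives the value of joint management.

**Corollary 1.** Under the same assumptions,

$$\frac{D^{\rm sep}(\varepsilon)}{D^*(\varepsilon)}=\Theta\Big(\min\Big\{N,\ \frac1{\sqrt s},\ \frac1{\sqrt\varepsilon\log(1/\varepsilon)}\Big\}\Big).$$

**Remark 3.** As $\varepsilon\to0$, the gain has order $N$ on static channels and $\min\{N,m^{1/4}\}$ under Nakagami-$m$ fading. Under Rayleigh fading it is bounded, however many devices there are. This is consistent with the loss from equal bandwidth allocation observed in [1], because that benchmark ignores the channels as well as the queues.

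We finally turn to the algorithms of [1].

**Theorem 3.** Under Assumptions 1–3, there is a constant $\varepsilon_0>0$ with the following property. If Algorithm 1 of [1] or its delay-improved version has excess power at most $\varepsilon_0$, for any choice of its parameters, then its delay is at least $cN$.

*Proof:* Assume that the delay is finite. Problem $\mathbf P_2$ of [1] is then feasible, so Algorithm 1 is mean rate stable [1, Theorem 1]. The two versions have the same power and the same device queues [1, Proposition 1 and its proof]. It thus suffices to bound $\langle\bar Q\rangle$ for Algorithm 1.

Express its parameter $V$ in our units, and let $T_{\max}$ be the largest backlog that a single device has at the server. The algorithm runs the server at speed

$$g'=\min\Big\{g_{\max},\sqrt{T_{\max}/(3\kappa_2V)}\Big\}$$

and serves only that device [1, Corollary 1]. The useful service therefore satisfies $g\le\min\{g',T_{\max}/N\}$. Applying (6) to the trimmed policy and adding back the wasted server power gives

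$$\big\langle\sigma_1+\sigma_2+\kappa_2(g'^3-g^3)\big\rangle\le\varepsilon_0.\tag{12}$$

Suppose that $3\kappa_2g_{\max}^2V\le N\delta/2$. In each slot, either $g'=g_{\max}$ or $g\le T_{\max}/N\le\delta/2$. By Assumption 3, it follows that $|g-r^*|\ge\delta/2$ or $g'-g\ge\delta/2$. This contradicts (12) when $\varepsilon_0$ is small. Hence $V\ge cN$.

The algorithm's local speed rule gives $Q_i\ge3\kappa_1Vf_i^2$. Since $f_i^2\ge f^{*2}/2-(f_i-f^*)^2$, (12) yields

$$\langle\bar Q\rangle\ge3\kappa_1V\,(f^{*2}/2-C\varepsilon_0)\ge cN.\qquad∎$$

**Remark 4.** By Theorem 1, $D^*(\varepsilon_0)$ is bounded in $N$, so both algorithms lose a factor $\Omega(N)$. The cause is that one device is scheduled per slot. Reallocating spare cycles does not remove the loss, because it leaves the device queues unchanged. The scalability experiment in [1] keeps the total load and the resources fixed, which is a different scaling from ours.

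## VI. Conclusions

For symmetric MEC systems satisfying Assumptions 1–3, we found the order of the optimal delay jointly in the excess power, the number of devices and the depth of fading. Pooling divides the square-root delay by $N$ until $N$ reaches about $s^{-1/2}$, and further devices bring at most a constant factor. The constants have not been optimized, and our algorithm, unlike that of [1], uses the statistics. Unequal path losses, correlated fading and unknown statistics are left open.

## Appendix

### A. Proof for Lemma 1

Clearly $\sigma_1,\sigma_2\ge0$. For the radio, put

$$q_i=\Gamma_ip_i,\qquad w_i=\frac{q_i-Sa_i}{1+S},\qquad e_i=a_i\ell+w_i-r_i.$$

If $a_i>0$, then (2) reads $r_i\le a_i\ell+a_i\log(1+w_i/a_i)$, so

$$e_i\ge w_i-a_i\log(1+w_i/a_i)\ge0.\tag{13}$$

If $a_i=0$, then $e_i=w_i\ge0$. Sum the definition of $e_i$ and use $\sum_ia_i=N$, $\sum_iq_i^\circ=NS$ and $z/(1+S)=1/\gamma$. This gives

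$$N\sigma_r=z\sum_ie_i+\sum_i\Big(\frac1{\Gamma_i}-\frac1\gamma\Big)(q_i-q_i^\circ).\tag{14}$$

Every term of the last sum is nonnegative, by the threshold form of $p^\circ$. Hence $\sigma_r\ge0$.

Identity (6) follows from $\mathbb E\ell=r^*$, $z=z_1-z_2$ and

$$x^3-y^3-3y^2(x-y)=(x-y)^2(x+2y).$$

Under a mean rate stable policy, the last two terms of (6) telescope by (1), and their time averages tend to zero. The remaining claims follow because $f^*,r^*\ge c$. ∎

We also record, for Appendices D and E, how the threshold depends on one gain. Fix all gains except $\Gamma_i$, and let

$$H(b)=N(zb-1)-P\sum_{j\ne i:\ \Gamma_j\ge b}\Gamma_j .$$

The identity $N(z\gamma-1)=\sum_jq_j^\circ$ and the threshold form of $p^\circ$ give the first relation below. The second is immediate from the definition:

$$H(\gamma)\le q_i^\circ\le H(\gamma+),\qquad H(b')\ge H(b+)+Nz(b'-b)\quad(b'>b).\tag{15}$$

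Let $b_0$ be the unique point with $H(b_0)\le0\le H(b_0+)$. It depends only on the other gains, and (15) implies

$$b_0\le\gamma\le b_0+q_i^\circ/(Nz).\tag{16}$$

### B. Proof for Lemma 2

The constants $s_0$ and $N_0$ are chosen last, small and large enough for each step below.

**Step 1: The price is interior.** Let $G(z')$ be the expected maximum of (4) at price $z'$, divided by $N$. It is convex, with subgradient $R(z')$. Write $G_0,R_0$ for these functions when $s=0$. Then

$$R_0(z')=\log\big(1+\min\{(z'-1)^+,P\}\big),$$

which is 1-Lipschitz. Also $|G(z')-G_0(z')|\le z'P\,\mathbb E|\Gamma-1|\le z'Ps$. Comparing difference quotients with step $\sqrt s$ on each side of $z$ gives $|R(z)-R_0(z)|\le C\sqrt s$. Since $R(z)=r^*$, Assumption 3 yields

$$c_1\le z-1\le P-c_1,\qquad c_1=\delta/2.\tag{17}$$

**Step 2: Pairing the devices.** Let $\nu=\sum_ip_i^\circ/P$. Draw $\zeta$ uniformly from $\{\frac14,\frac34\}$ and put $k=\lfloor\nu+\zeta\rfloor$. Then:

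- $|k-\nu|\le\frac34$;
- ranks at most $k$ have $p^\circ\ge P/4$, and ranks above $k$ have $p^\circ\le3P/4$;
- any integer at distance less than $\frac34$ from $\nu$ equals $k$ with conditional probability at least $\frac12$.

For $1\le l\le\min\{k,N-k\}$, pair the *donor* of rank $k+1-l$ with the *receiver* of rank $k+l$. The *gap* of a pair is $1-\Gamma_{\rm receiver}/\Gamma_{\rm donor}$. Let $\mu(x)$ be the expected number of pairs with gap at most $sx$. We claim that, for a constant $c_2\le\frac12$,

$$\mu(x)\ge c_2Nx\qquad(0<x\le c_2).\tag{18}$$

If $s=0$, all gaps vanish and $\nu=N(z-1)/P$, so (18) follows from (17). Steps 3 and 4 treat $s>0$, where the gains are almost surely distinct.

**Step 3: A stopping level near the threshold.** The threshold depends on the gains near it. To handle this, we reveal gains from the top and stop about $L$ devices before the threshold. Define

$$J(b)=\frac{Nz}P-\frac{N+P\sum_{\Gamma_i\ge b}\Gamma_i}{Pb}.$$

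This function is increasing and left-continuous. Its jumps have size $1$, and its limits are $-\infty$ and $Nz/P$. For an integer $1\le L\le c_3N$, with $c_3$ small, let

$$b=\max\{b':J(b')\le L+\tfrac12\},\qquad I=\{i:\Gamma_i\ge b\}.$$

Then $|J(b)-L|\le\frac12$.

For a fixed set $I'$, let $b(I')$ be the level computed from the gains in $I'$ alone. The event $I=I'$ says exactly that those gains are at least $b(I')$ and all others are below it, and on this event $b=b(I')$. Thus, given $I$ and its gains, the remaining gains are i.i.d. with density $\rho/F(b)$ on $(0,b)$.

Choose $\alpha\in(0,\frac12)$ with $P\sqrt{2\alpha}\le c_1/4$. Let $b_-$ and $b_+$ be the $\alpha$- and $(1-\alpha)$-quantiles of $\Gamma$. By Chebyshev's inequality they lie within $s/\sqrt\alpha$ of $1$. By Cauchy–Schwarz, each of the two tails contributes at most $\sqrt{2\alpha}$ to $\mathbb E\Gamma$.

By (17), the variable $Pb'J(b')/N$ therefore has mean at most $-c_1/2$ at $b'=b_-$, and at least $c_1/2$ at $b'=b_+$. Its variance is at most $2P^2/N$. Apply Chebyshev's inequality to these two variables and to the number of gains below $b_-$. It follows that the event

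$$\mathcal E=\{b_-\le b\le b_+,\ \ N-|I|\ge\alpha N/2\}$$

has probability at least $\frac12$. This event is determined by $I$ and its gains. On $\mathcal E$, (3) shows that the density of a remaining gain is at least $c_4/s$ on $[b-c_4s,b)$, for a constant $c_4$. This interval lies above $\frac12$.

Put $C_2=2(z+P)/P$. On $\mathcal E$, if at least $2L$ gains lie in $[b-\tau,b)$ and $C_2N\tau\le L/8$, then

$$\big|\nu-|I|-L\big|\le\tfrac12+L/8.\tag{19}$$

To see this, fill power in rank order up to the total $P(|I|+y)$, where $0<y<2L$. The objective (4) is concave in the total power filled. Its derivative has the sign of $N(z\Gamma-1)-\sum_i\Gamma_ip_i$, where $\Gamma$ is the gain of the device being filled. This quantity differs from $Pb(J(b)-y)$ by at most $N(z+P)\tau\le PbL/8$.

The derivative is thus positive for $y<J(b)-L/8$ and negative for $y>J(b)+L/8$. Both ranges meet $(0,2L)$, which proves (19).

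**Step 4: Counting close pairs.** Let $\tau_1=4s/(\alpha c_4N)$. For small $s_0$ we have $2C_2N\tau_1\le\frac18$, so (19) applies to every window of width at most $2L\tau_1$.

Suppose that $L\tau_1\le c_4s$. Given $I$ and its gains, on $\mathcal E$, the number of gains in $[b-L\tau_1,b)$ is binomial with mean at least $2L$. A binomial median is at least the integer part of the mean, so this number is at least $2L$ with probability at least $\frac12$.

Let $\tau=sx/2$. Two gains above $\frac12$ that differ by at most $\tau$ have gap at most $sx$. There are three cases.

*Case $\tau\ge4\tau_1$.* Take $L=\lfloor\tau/\tau_1\rfloor\ge4$. For $x$ below a constant, $L\le c_3N$ and $L\tau_1\le c_4s$. With probability at least $\frac14$, the event $\mathcal E$ holds and ranks $|I|+1,\dots,|I|+2L$ have gains in $[b-L\tau_1,b)$. Then (19) gives

$$\big|k-|I|-L\big|\le\tfrac54+L/8\le L/2 .$$

These ranks therefore contain at least $L/2$ pairs, and $\mu(x)\ge L/8\ge cNx$.

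*Case $\tau\le\tau_1$.* Take $L=1$. With probability at least $\frac14$, the event $\mathcal E$ holds and the largest remaining gain $\Gamma'$ lies in $[b-\tau_1,b)$. Given this gain, at least $\alpha N/4$ others are i.i.d. below it. Since $2\tau_1\le c_4s$ for $N\ge N_0$, their density on $[\Gamma'-\tau,\Gamma')$ is at least $c_4/s$. One of them falls in that interval with probability at least

$$1-e^{-\tau/\tau_1}\ge\tau/(2\tau_1).$$

In that case (19) gives $|\nu-|I|-1|\le\frac58$. Ranks $|I|+1$ and $|I|+2$ are then paired with probability at least $\frac12$. Hence $\mu(x)\ge\tau/(16\tau_1)\ge cNx$.

*Case $\tau_1<\tau<4\tau_1$.* This follows from the previous case, because $\mu$ is nondecreasing.

This proves (18).

**Step 5: The transfers.** Put $d=P/(8z)$, and take a constant $u_0\le c_2^2d/2$. For $u_i>u_j$, define

$$x_{ij}=\frac{u_i-u_j}{c_2d}\le c_2,\qquad d_{ij}=\frac{(N-1)(u_i-u_j)}{\mu(x_{ij})}\le d .$$

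Start from the channel-only rule. Whenever $j$ is the donor and $i$ the receiver of a pair with gap at most $sx_{ij}$, move received power $q=d_{ij}S/\ell$ and bandwidth $q/S$ from $j$ to $i$. All signal-to-noise ratios remain $S$. The move therefore transfers rate exactly $d_{ij}$ and preserves $\bar r=\ell$.

Since $\ell\ge S/(1+S)$ and $\Gamma_j\ge\gamma$, we have $q\le d_{ij}z\Gamma_j$. The donor's power thus falls by at most $P/8$. The gap is at most $\frac12$, so the receiver's power rises by at most $P/4$. The pairs are disjoint, so all the moves are feasible together. Each one adds power

$$q\,(1/\Gamma_i-1/\Gamma_j)\le2z\,d_{ij}\,s\,x_{ij}.$$

The ranking is a uniform permutation, independent of the sorted gains and of $\zeta$. The transfer from $j$ to $i$ therefore has probability $\mu(x_{ij})/(N(N-1))$, and moves mean rate $(u_i-u_j)/N$. By symmetry $\mathbb Er_i^\circ=r^*$, so summing over $j$ gives $\mathbb Er_i=r^*+u_i$. Finally,

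$$N\,\mathbb E\sigma_r\le\frac{Cs}N\sum_{i<j}(u_i-u_j)^2=Cs\sum_iu_i^2.\qquad∎$$

### C. Proof for Lemma 3

Let $h=v/\beta$ and $W(x)=\exp\int_0^xh$, so that $W\ge1$. From (8), $|h|\le\psi\le\theta$, and $h'=|\psi'|\le\psi^2$ almost everywhere. Hence $W''\le2\psi^2W$, and $\log(\psi^2W)$ is $3\theta$-Lipschitz. Taylor's formula gives

$$W(x+y)\le W(x)\big[1+h(x)y+\psi(x)^2y^2e^{3\theta|y|}\big].$$

Take $y=\xi-v(x)/n$. If $|v|\le1$ and $3\theta\le\theta_1$, the hypothesis gives $\mathbb E[y^2e^{3\theta|y|}]\le C_1/n$, where $C_1$ depends only on $K$ and $\theta_1$. Set

$$\beta=4(C_1+1),\qquad \theta=\min\{\theta_1/3,\ v_0/\beta\}.$$

Then $|v|\le v_0$, and the conditional drift of $W$ is at most $W(C_1\psi^2-\beta h^2)/n$.

If $|x|\ge B/2$, then $\psi\ge2/B$, so $|h|\ge\psi/2$. If $|x|<B/2$, then $\psi\le2/B$ and $W\le2$. In both cases the drift is at most

$$\frac1n\Big(-\psi^2W+\frac{8(C_1+1)}{B^2}\Big).$$

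Summing over time gives $\langle\psi^2W\rangle\le C/B^2$. The first bound in (9) follows from $v^2\le\beta^2\psi^2W$.

Since $\psi\ge1/B$, we also have $\langle W\rangle\le C$. For $|x|\ge B$ we have $|h|\ge\theta/2$, so $W(x)\ge e^{\theta(|x|-B)/2}$ for all $x$. This gives the second bound. ∎

### D. Proof for Proposition 1

**Step 1: The counters.** In both modes, the conditional mean of $U_i$ given the past is $\lambda+u_i+v(Y)/N$. Let $\xi_i$ be $A_i-U_i$ minus its conditional mean. The increments of $X_i$, $Y$ and $Z$ are then

$$-v(X_i)+\xi_i,\qquad -v(Y)/N+(\bar A-\lambda)-(\ell-r^*),\qquad -v(Z)/N+(\ell-r^*).$$

By (3), we can fix $\theta_1>0$ with $\mathbb Ee^{2\theta_1P\Gamma}\le C$. Since $\hat r_i\le P\Gamma_i$, we have $|\xi_i|\le C+P\Gamma_i$. Thus $\xi_i$ meets the hypothesis of Lemma 3 with $n=1$ and a constant $K$.

By (16), $S=z\gamma-1$ lies within $P\Gamma_i/N$ of a function of the other gains, and so does $\ell$. If the gains are revealed one at a time, the $i$th martingale increment of $\ell$ is therefore at most $P(\Gamma_i+1)/N$ in absolute value. Burkholder's inequality gives $\mathbb E(\ell-r^*)^4\le C/N^2$. Likewise $\mathbb E(\bar A-\lambda)^4\le C/N^2$.

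Also $\ell\le P\bar\Gamma$, so $\mathbb Ee^{2\theta_1\ell}\le C$ by convexity. By Cauchy–Schwarz, the noises of $Y$ and $Z$ meet the hypothesis of Lemma 3 with $n=N$, after enlarging $K$. Hence (9) holds for every counter.

**Step 2: The overflows.** The updates give $\tilde Q_i(t+1)=\tilde Q_i-U_i+A_i$, whereas

$$Q_i(t+1)=\big(Q_i-U_i-\min\{O_i,v_0\}\big)^++A_i .$$

Consequently $O_i(t+1)\le\max\{O_i-v_0,\ (U_i-\tilde Q_i)^+\}$. Since $O_i(0)=0$, iteration gives

$$O_i(t+1)\le\sum_{k=0}^t\big(U_i(t-k)-\tilde Q_i(t-k)-kv_0\big)^+ .$$

Using $x^+\le(8/\theta)e^{\theta x/8}$ and summing a geometric series, we obtain $\langle O_i\rangle\le C\langle e^{\theta(U_i-\tilde Q_i)/8}\rangle$. Now

$$U_i-\tilde Q_i\le-B+U_i+(|X_i|-B)+(|\bar X|-B)+(|Y|-B).$$

Bound the sum of the last four terms by four times their maximum. Then use $U_i\le f_{\max}+P\Gamma_i$ and (9), with convexity for $\bar X$. The result is $\langle O_i\rangle\le Ce^{-\theta B/8}$.

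At the server, $\tilde T(t+1)=\tilde T-\hat g+\ell$, and the actual input is at most $\ell$. So $O_0$ obeys the same recursive inequality, with $\hat g-\tilde T$ in place of $U_i-\tilde Q_i$. Since $\hat g-\tilde T\le-B+g_{\max}+(|Z|-B)$, we get $\langle O_0\rangle\le Ce^{-\theta B/8}$.

**Step 3: Delay and power.** We have

$$\bar Q+T\le6B+|Y|+|Z|+\frac1N\sum_{i=1}^NO_i+O_0 .$$

By (9) and Step 2, $D\le CB$.

The actual power per device exceeds that of the plan $(\hat f,\hat r,\hat g)$ by at most $C\big(\frac1N\sum_{i=1}^NO_i+O_0\big)$. The time average of this is at most $Ce^{-\theta B/8}$.

Apply (6) to the plan. Over $t$ slots, its last two terms sum to $-z_1\mathbb EY(t)-z_2\mathbb EZ(t)$. This is $o(t)$, because $\mathbb E|Y(t)|$ and $\mathbb E|Z(t)|$ have bounded increments and bounded Cesàro means.

In joint mode, Lemma 2 bounds the conditional mean of the three losses by

$$C\,\frac{v(Y)^2+v(Z)^2}{N^2}+Cs\,\overline{u^2}.$$

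In separate mode, $\sigma_r=0$ and the local CPUs carry $u$, so the same bound holds with $1$ in place of $s$. Since $\overline{u^2}\le\frac1N\sum_iv(X_i)^2$, both power bounds follow from (9). In separate mode the bandwidth allocation is $a^\circ$, so the policy is separate. ∎

### E. Proof for Lemma 5

Keep the notation of Appendix A. For $x>-1$ we have $x-\log(1+x)\ge x^2/(2+2|x|)$, and this is at least $\eta|x|/4$ when $|x|\ge\eta$. With (13), it follows that

$$|w_i|\le\eta a_i+4e_i/\eta\qquad(0<\eta\le1).\tag{20}$$

This also holds when $a_i=0$. Since $|r_i-a_i\ell|\le|w_i|+e_i$, bound (10) follows from (14) and (20).

For (11), it remains to bound $\ell\sum_i|a_i-a_i^\circ|$, and we may assume $S>0$. Almost surely, at most one device has $\Gamma_i=\gamma$. Both allocations sum to $N$, so that device's deviation is at most the sum of the others. Moreover,

$$S(a_i-a_i^\circ)=q_i-q_i^\circ-(1+S)w_i\qquad\text{and}\qquad \ell\le S .$$

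If $\eta(1+S)\le1$, apply (20) with $\eta(1+S)$ in place of $\eta$ to get

$$\ell\sum_i|a_i-a_i^\circ|\le2\sum_{\Gamma_i\ne\gamma}|q_i-q_i^\circ|+2N\eta(1+S)^2+\frac8\eta\sum_ie_i.\tag{21}$$

If $\eta(1+S)>1$, then (21) still holds, because its left side is at most $2NS$. Next, (14) gives

$$\sum_{\Gamma_i\ne\gamma}|q_i-q_i^\circ|\le\frac{N\sigma_r}\eta+P\sum_i\Gamma_i\mathbf 1_{\mathcal B_i},\qquad \mathcal B_i=\Big\{0<\Big|\frac1{\Gamma_i}-\frac1\gamma\Big|\le\eta\Big\}.$$

Since $\mathbb E(1+S)^2\le C$ and $s\le1$, it suffices to prove that $\mathbb E[\Gamma_i\mathbf 1_{\mathcal B_i}]\le C\eta/s$.

Fix the other gains. Because $Nz\ge2P$, the function $H(b)-Pb$ is strictly increasing. There is thus a unique $b_1$ with $H(b_1)\le Pb_1\le H(b_1+)$.

If $\Gamma_i<\gamma$, then $q_i^\circ=0$, and $\gamma=b_0$ by (16).

If $\Gamma_i>\gamma$, then $H(\gamma+)\ge P\Gamma_i>P\gamma$, so $\gamma\ge b_1$. When $\gamma>b_1$, (15) gives

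$$P\Gamma_i\ge H(\gamma)\ge Pb_1+2P(\gamma-b_1).$$

Hence $\gamma\le(\Gamma_i+b_1)/2$, which is also true when $\gamma=b_1$. Treating $\Gamma_i\le2b_1$ and $\Gamma_i>2b_1$ separately, we obtain

$$\frac1\gamma-\frac1{\Gamma_i}\ge\frac{\Gamma_i-b_1}{\Gamma_i(\Gamma_i+b_1)}\ge\frac13\min\Big\{\frac1{b_1}-\frac1{\Gamma_i},\ \frac1{\Gamma_i}\Big\}.$$

On $\mathcal B_i$, therefore, $1/\Gamma_i$ lies within $3\eta$ of one of the points $0$, $1/b_0$, $1/b_1$. These points do not depend on $\Gamma_i$. For any interval $\mathcal I\subset(0,\infty)$, (3) gives

$$\mathbb E[\Gamma\mathbf 1\{1/\Gamma\in\mathcal I\}]=\int_{\mathcal I}x^{-3}\rho(1/x)\,dx\le C|\mathcal I|/s .$$

Summing over the three intervals completes the proof. ∎
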